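# Fluids on Graded Nodes: Optimal Rates beyond the Native Space for Property-Preserving Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove faster convergence rates for the property-preserving kernel method of Sharma, Lowery, Owhadi and Shankar, which learns incompressible velocity fields from $N$ training inputs and $M$ spatial nodes. We keep the method's kernels and linear systems, and only grade the two node sets toward the boundary. On Lipschitz domains the method then attains the minimax rate $M^{-s/d}+N^{-q/r}$ for smoothness orders $s,q$ well beyond those of the native spaces. No boundary conditions are imposed on the target, and the constants do not depend on the discretization. For planar flows, every order below twice the native order is reached. In the number of training inputs, we determine the exact best exponent of the method over all designs. We also show that the spatial rate originally stated for quasi-uniform nodes is false, whereas graded nodes exceed it.

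**Keywords:** operator learning, incompressible flow, kernel methods, superconvergence, graded nodes

## 1 Introduction

Many-query studies of incompressible flow require solutions of the Navier–Stokes equations for many different inputs. Operator learning replaces these solves by a surrogate for the solution map $\mathcal G$, and kernel surrogates are competitive with neural ones (Batlle et al., 2024). The property-preserving kernel method (PPKM) of Sharma et al. (2026) also makes every prediction exactly divergence-free.

For Matérn kernels of smoothness $\nu$, flows in $\mathbb R^d$, inputs of intrinsic dimension $r$ and quasi-uniform nodes, Theorems 4 and 6 of that paper state the $L^2$ bound
$$\|\widehat{\mathcal G}_{N,M}-\mathcal G\|\le C_YM^{-(\nu+d/2)/d}+C_X\sqrt{\lambda_{\max}(\mathbf T)}\,N^{-(\nu+r/2)/r}.\tag{1}$$
Here $\mathbf T$ is the mass matrix of the spatial basis, and $C_X$ contains a norm of the coefficient map. Both depend on $M$.

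Later analyses of kernel operator learning couple the two discretizations (Kempf, 2026) or allow several inputs and outputs (Weihs et al., 2026). They rest on sampling inequalities in the native space. For divergence-free kernels, Fuselier (2008) proved rates up to the native order, Sun, Dong and Ling (2026) give direct and inverse estimates, and Sun, Dong and Huang (2026) obtain superconvergence on the sphere.

On a bounded domain, faster rates are obstructed by the boundary. The native order doubles for targets satisfying hidden boundary conditions (Schaback, 1999; Karvonen et al., 2025; Wenzel, 2026). For general smooth targets, surface spline interpolation gains only half an order in the fill distance (Johnson, 2001).

Two works on refinement near the boundary are closest to ours. Hangelbroek (2008) recovers the doubled order on the disk by adding centers, for a thin plate approximant that is not the interpolant. Löhndorf and Melenk (2017, Proposition 3.2) announce without proof that refinement gains up to one order for the interpolant. Both concern scalar kernels of integer order.

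In this work, we show that explicit graded nodes improve both exponents in (1), and we remove the dependence of the constants on $M$. We also prove lower bounds that hold for all node sets. One of our lower bounds shows that the first term of (1) is incorrect for quasi-uniform nodes.

Section 2 describes the method and the nodes. Section 3 proves the approximation theorems and lower bounds. Section 4 lists the rates for the $C^4$ Matérn kernel, and Section 5 discusses what remains open.

## 2 The Property-Preserving Kernel Method on Graded Nodes

### 2.1 Overview of the method

Throughout, $d\in\{2,3\}$ and $\nu>3/2$. The Matérn function $\phi_\nu$ has a fixed shape parameter $\epsilon$, so its Fourier transform in $\mathbb R^n$ is a multiple of $(\epsilon^2+|\xi|^2)^{-\nu-n/2}$.

Let $\Omega\subset\mathbb R^d$ and $X\subset\mathbb R^r$ be bounded Lipschitz domains. The sampled inputs are $\Psi(x)$, $x\in X$, where $\Psi$ is a $C^\infty$ embedding of a neighborhood of $\overline X$ into $\mathbb R^{d_X}$. The two kernels are
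$$k(x,x')=\phi_\nu(\Psi(x)-\Psi(x')),\qquad \Phi=(-\Delta I+\nabla\nabla^\top)\phi_\nu .$$

Let $I_X$ be interpolation with $k$ on $X_N\subset \overline X$, and let $I_Y$ be interpolation with $\Phi$ on $Y_M\subset\overline\Omega$. The PPKM computes the coefficient vector $c^\dagger(x)$ of $I_Y\mathcal G(x)$ at each training input, and interpolates these vectors componentwise with $k$. By linearity,
$$\widehat{\mathcal G}_{N,M}=I_XI_Y\mathcal G .$$

Let $V^s$ be the space of divergence-free fields in $H^s(\Omega;\mathbb R^d)$ with zero net flux out of each bounded component of $\mathbb R^d\setminus\overline\Omega$. The flux condition is necessary for convergence, since every kernel expansion satisfies it.

### 2.2 Our contribution

The native orders of $\Phi$ and $k$ are $\tau=\nu+d/2-1$ and $\sigma=\nu+r/2$. Define
$$s_*=\frac{\tau d}{d-1},\qquad q_*=\begin{cases}2\sigma,&r\le2,\\[2pt] (\sigma+\tfrac12)\dfrac r{r-1},&r\ge3.\end{cases}$$
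Our main result, Theorem 3, gives the minimax rate $M^{-s/d}+N^{-q/r}$ for $\tau\le s<s_*$ and $\sigma\le q\le q_*$. The bound (1) corresponds to $(s,q)=(\tau+1,\sigma)$, whereas $s_*>\tau+1$ and $q_*>\sigma+1$. Theorem 4 shows that $q_*$ cannot be increased.

The proof follows the energy of the error inward, layer by layer. It adapts four known tools:

- the difference quotients of Savaré (1998), used for nonlocal operators by Borthagaray and Nochetto (2023);
- cut-off energy estimates going back to Matveev (see Hangelbroek, Narcowich and Ward, 2010);
- a pressure estimate modeled on that of Tartar (1980) for porous media;
- the commutator approach to div–curl products (Coifman et al., 1976, 1993).

### 2.3 The two kernel interpolants

We treat both interpolants together. In the *scalar case*, $(D,n,m)=(X,r,\sigma)$. In the *divergence-free case*, $(D,n,m)=(\Omega,d,\tau)$. In both cases $m>3/2$ and $2m-n>1$.

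We write $Y$ for the nodes, $I$ for the interpolation operator, $\|\cdot\|_\beta$ for the norm of $H^\beta(\mathbb R^n)$, and $B^\beta$ for the Besov space $B^\beta_{2,\infty}(\mathbb R^n)\supset H^\beta$. Fix an open ball $B_0$ containing the closed $2$-neighborhood of $D$.

**Lemma 1 (Native spaces).** *The kernel extends to $\mathbb R^n$ so that its native space $\mathcal H$ has inner product*
$$a(u,w)=\langle Lu,w\rangle+a_0(u,w),$$
*where $L\in\mathrm{Op}\,S^{2m}_{1,0}$ is a symmetric scalar pseudodifferential operator with $\langle Lw,w\rangle\asymp\|w\|_m^2$.*

*In the scalar case, $\mathcal H=H^m$ and $a_0=0$. In the divergence-free case, $\mathcal H=\{w\in H^m\cap\dot H^{-1}:\operatorname{div}w=0\}$, and $a_0$ is a positive multiple of the $\dot H^{-1}$ inner product.*

*Proof.* In the divergence-free case, $\mathcal H$ consists of the divergence-free fields that are square integrable in frequency against $(\epsilon^2+|\xi|^2)^{m+1}|\xi|^{-2}$, which gives the norm up to a constant factor (Fuselier, 2008). Subtracting $\epsilon^{2m+2}|\xi|^{-2}$ from this weight leaves a smooth, positive, elliptic symbol of order $2m$.

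In the scalar case with $\Psi$ the identity, $L$ is a multiple of $(\epsilon^2-\Delta)^m$. Otherwise choose cut-offs $\psi_1,\psi_2$ supported in the domain of $\Psi$, with $\psi_1=1$ on $\overline X$ and $\psi_2=1$ near $\operatorname{supp}\psi_1$. Replace $\Psi$ by
$$x\mapsto\big(\psi_2\Psi,\ 1-\psi_1,\ (1-\psi_1)x\big).$$
This map embeds $\mathbb R^r$, is affine outside a compact set, and gives the same kernel on $\overline X$. The trace theorem gives $\mathcal H=H^m$, as in Fuselier and Wright (2012). Thus the integral operator with kernel $k$ is the Riesz isomorphism $H^{-m}\to H^m$.

Near the diagonal, $|\Psi(x)-\Psi(x')|=|G(x,x')(x-x')|$ for a smooth, uniformly positive definite matrix $G$. There $k$ has an amplitude proportional to $(\det G)^{-1}(\epsilon^2+|G^{-1}\xi|^2)^{-m}$. Away from the diagonal it is smooth and decays exponentially with all derivatives. The integral operator therefore lies in $\mathrm{Op}\,S^{-2m}_{1,0}$. An operator of this class that is an isomorphism $H^{-m}\to H^m$ has its inverse $L$ in $\mathrm{Op}\,S^{2m}_{1,0}$ (Beals, 1977). ∎

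The operator $I$ is an orthogonal projection in $\mathcal H$. A divergence-free field $w$ supported in $\overline{B_0}$ has mean zero, so $\|w\|_{\dot H^{-1}}\le C\|w\|_0$. Hence each $u\in\mathcal H$ has a $g_u\in L^2$ with
$$\|g_u\|_0\le C\|u\|_{\mathcal H},\qquad a(u,w)=\langle Lu+g_u,w\rangle\quad(w\in\mathcal H,\ \operatorname{supp}w\subset\overline{B_0}).\tag{2}$$
In the scalar case, $g_u=0$.

We also use the Bogovskiĭ operator of a bounded Lipschitz domain $O$ (see Costabel and McIntosh, 2010). It is a linear right inverse of the divergence. For every $\beta\ge0$, it maps mean-zero $H^\beta(\mathbb R^n)$ functions supported in $\overline O$ boundedly to $H^{\beta+1}(\mathbb R^n)$ fields supported in $\overline O$. Correcting a Stein extension with this operator on each component of $B_0\setminus\overline\Omega$ extends $V^s$ boundedly to divergence-free $H^s$ fields supported in $\overline{B_0}$.

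### 2.4 Graded nodes

Put $\delta(x)=\operatorname{dist}(x,\mathbb R^n\setminus D)$ and $D_t=\{\delta>t\}$. In a boundary chart, $\delta$ increases at a uniformly positive rate in the vertical direction inside $D$. Hence there is $t_*\in(0,1)$ such that the sets $D_t$, $t\le2t_*$, are Lipschitz domains with uniform constants. For $t\le t_*$ this has two consequences.

- **(D1)** For $\lambda\le t/2$, the set $\{|\delta-t|<\lambda\}$ meets each ball of radius $R$ in volume at most $C\lambda R^{n-1}$.
- **(D2)** Each $p\in H^1(D_t)$ agrees on $D_t$, up to an additive constant, with some $P$ satisfying $\|P\|_1\le C\|\nabla p\|_{L^2(D_t)}$.

Choose $\gamma\in(0,1/2)$, integers $\Lambda\ge4$ and $J\ge1$, and small numbers $\kappa,t_0>0$. Set
$$\Gamma=\Lambda^{1/\gamma}>16,\qquad t_j=t_0\Gamma^j,\qquad \rho_j=\kappa t_0\Lambda^j\quad(0\le j\le J),\qquad h=\rho_J .$$
We require $t_J\le t_*$ and put $t_{J+1}=\infty$. Then $\rho_j\le\kappa t_j$ and $h=\kappa t_0^{1-\gamma}t_J^\gamma\le t_0^{1/2}$.

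A finite set $Y\subset D$ is *graded* if the following hold for $0\le j\le J$.

- **(G1)** Every open ball of radius $\rho_j$ in $D\setminus D_{t_{j+1}}$ contains a node.
- **(G2)** Distinct nodes in $D_{t_j}$ are at least $\rho_j/n$ apart.

Nested lattices give an example:
$$Y=\bigcup_{j=0}^J\Big(\frac{\rho_j}n\mathbb Z^n\cap(D\setminus D_{t_{j+1}})\Big),\qquad \#Y\lesssim h^{-n}+t_0^{1-n}\sum_{j=0}^J\Gamma^{(1-\gamma n)j}.\tag{3}$$
The count holds because the $t$-neighborhood of $\partial D$ has volume $O(t)$.

We complete the choice of parameters in one of two ways.

- If $\gamma<1/n$, take $t_J=t_*$. Then $h\asymp t_0^{1-\gamma}$.
- If $\gamma>1/n$, take $t_0=\Lambda^{-nJ}$. Then $h\asymp t_0^{(n-1)/n}$, and $t_J\to0$ as $J\to\infty$.

In both cases $\#Y\lesssim h^{-n}$, and $h$ decreases geometrically in $J$. Any large budget $M$ can therefore be met with $h\asymp M^{-1/n}$.

**A note on constants.** In the proofs, $C$ and $c$ depend only on the domains, kernels and smoothness orders. The constant $C_*$ may also depend on $\gamma$, $\Lambda$ and a parameter $K$ introduced below. None of these constants depends on $\kappa$, $t_0$ or $J$. Constants hidden in $\lesssim$ and $\asymp$ may also depend on $\kappa$, which is always fixed last.

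## 3 Approximation theorems and convergence rates

After the local estimates, we treat (i) the operator kernel interpolant, (ii) the divergence-free reconstruction, and (iii) their composition. The lower bounds come last.

### 3.1 Local estimates

Let $|w|_{m,Q}$ denote the Sobolev–Slobodeckij seminorm on a ball $Q$ of radius $R_Q\le C$. We recall two facts, valid for every order $m>n/2$.

First, suppose the balls $Q$ have bounded overlap, $\operatorname{supp}\psi_Q\subset\frac34Q$, and $|\partial^\alpha\psi_Q|\le AR_Q^{-|\alpha|}$ for $|\alpha|\le m+1$. Then
$$\Big\|\sum_Q\psi_Qw\Big\|_m^2\le CA^2\sum_Q\big(|w|_{m,Q}^2+R_Q^{-2m}\|w\|_{L^2(Q)}^2\big),\qquad\sum_Q|w|_{m,Q}^2\le C\|w\|_m^2.\tag{4}$$

Second, there is $C_1=C_1(m,n)$ with the following property. Suppose $Q$ contains a ball of radius $c_1R_Q$ in which every ball of radius $c_1R_Q/C_1$ contains a zero of $w$. Then
$$\|w\|_{L^\infty(Q)}\le C(c_1)R_Q^{m-n/2}|w|_{m,Q}.\tag{5}$$
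This is the zeros lemma (Narcowich et al., 2005): the zeros form a norming set for polynomials of degree less than $m$, and the Bramble–Hilbert lemma applies.

Fix a radial $\mu\in C_c^\infty(B(0,1/2))$ with integral one and vanishing moments of orders $1,\dots,\lceil2m\rceil$. Put $\mu_\lambda=\lambda^{-n}\mu(\cdot/\lambda)$. For $\lambda\le1$ and $0\le\beta'<\beta<\beta''$ with $\beta\le2m$,
$$\|w-\mu_\lambda*w\|_{\beta'}\le C\lambda^{\beta-\beta'}\|w\|_{B^\beta},\qquad\|\mu_\lambda*w\|_{\beta''}\le C\lambda^{\beta-\beta''}\|w\|_{B^\beta}.\tag{6}$$

**Lemma 2 (Functions with graded zeros).** *Let $Y$ be graded with $\kappa$ small, and let $w\in H^m$ vanish on $Y$.*

*(a) $\|w\|_{L^2(D\setminus D_{t_{j+1}})}\le C\rho_j^m\|w\|_m$ for $0\le j\le J$, and $\|w\|_{L^2(\partial D)}\le C\rho_0^{m-1/2}\|w\|_m$.*

*(b) If $\chi$ is smooth, supported in $D_{t_0/4}$, and $|\partial^\alpha\chi|\le A\delta^{-|\alpha|}$ for $|\alpha|\le m+1$, then $\|\chi w\|_m\le CA\|w\|_m$.*

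*Proof.* (a) Every point of $D\setminus D_{t_{j+1}}$ is within $C\rho_j$ of a ball of radius $C_1\rho_j$ contained in that set. Near $\partial D$ this follows from the cone condition. Near the inner boundary, move toward a nearest point of $\partial D$. Cover the closure of the set by boundedly overlapping balls of radius $C\rho_j$, each containing such a ball. Apply (G1) and (5), integrate, and sum using (4).

(b) Take a Whitney partition of unity in $D$. In a Whitney ball $Q$ meeting $D_{t_0/4}$, every ball of radius $C\kappa R_Q$ contains a node. Thus (5) bounds the $L^2$ terms in (4) by the seminorms. ∎

**Lemma 3 (Locality of $L$).** *Let $0<\lambda\le1$.*

*(a) If $0<\beta<2m$ and $w$ vanishes within distance $\lambda$ of a set $\Sigma$, then $\|Lw\|_{L^2(\Sigma)}\le C\lambda^{\beta-2m}\|w\|_{B^\beta}$.*

*(b) If $|\partial^\alpha\chi|\le A_\alpha\lambda^{-|\alpha|}$ for all $\alpha$, then*
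$$|\langle[L,\chi]w,\varphi\rangle|\le C_A\big(\lambda^{-1}\|w\|_{m-1}+\lambda^{-m}\|w\|_0\big)\big(\|\varphi\|_m+\lambda^{-m}\|\varphi\|_0\big).$$

*Proof.* (a) Off the diagonal, the kernel of $L$ is $O(|x-y|^{-n-2m})$. The function $w-\mu_\lambda*w$ vanishes within $\lambda/2$ of $\Sigma$. Hence
$$\|Lw\|_{L^2(\Sigma)}\le C\lambda^{-2m}\|w-\mu_\lambda*w\|_0+C\|\mu_\lambda*w\|_{2m},$$
and (6) applies.

(b) Split the symbol smoothly at $|\xi|\approx1/\lambda$. The low-frequency part has norm $O(\lambda^{-2m})$ on $L^2$. After the substitution $x=\lambda x'$, the other part is $\lambda^{-2m}$ times an operator uniformly in $\mathrm{Op}\,S^{2m}_{1,0}$. The commutator of that operator with $\chi(\lambda\,\cdot)$ is uniformly bounded from $H^{m-1}$ to $H^{-m}$. Scaling back gives the claim. ∎

### 3.2 The minimal extension

**Lemma 4 (Half an order at the boundary).** *Let $\|v\|_{\mathcal H}+\|v\|_{m+1}\le1$, and let $U\in\mathcal H$ have least norm subject to $U=v$ on $D$. Then $\|U\|_{B^{m+1/2}}\le C$. Moreover, if $w\in\mathcal H$, $\varphi\in H^m$ has compact support in $D$, and $0<\lambda\le1$, then*
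$$|a(U,w)-\langle LU+g_U,\varphi\rangle|\le C\lambda^{1/2}\big(\|w\|_m+\|\varphi\|_m+\lambda^{-m}\|w-\varphi\|_{L^2(D)}\big).\tag{7}$$

*Proof.* The function $U$ is orthogonal to every element of $\mathcal H$ that vanishes on $D$. Consider vector fields $W=\psi\mathbf a$, with $\psi\ge0$ smooth and $\mathbf a$ a unit vector, of two kinds:

- $\psi$ is supported in a boundary chart, and $\mathbf a$ lies in the inward cone of that chart;
- $\psi$ vanishes on $D$ and equals one outside a small neighborhood of $\overline D$, and $\mathbf a$ is arbitrary.

In both cases, the flow $F_\lambda$ of $W$ maps $D$ into itself for $\lambda\ge0$.

Put $T_\lambda w=w\circ F_\lambda$ in the scalar case. In the divergence-free case use the Piola transform $T_\lambda w=\det(DF_\lambda)(DF_\lambda)^{-1}w\circ F_\lambda$, which preserves the constraint. The generator $\mathcal W$ of $T_\lambda$ is $W\cdot\nabla$ plus a term of order zero, so $L\mathcal W+\mathcal W^*L$ has order $2m$. On divergence-free fields, $\mathcal Ww=\sum_i\partial_i(W_iw-w_iW)$, so $\|\mathcal Ww\|_{\dot H^{-1}}\le C\|w\|_0$.

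For $w\in\mathcal H\cap H^\infty$, it follows that
$$|a(\mathcal Ww,w)|\le C\|w\|_{\mathcal H}^2,\qquad|a(v,\mathcal Ww)|\le C\|w\|_{\mathcal H}.$$
We integrate these bounds along the flow, extend by density, and apply them to $u=U-v$. Since $T_\lambda u-u$ vanishes on $D$,
$$\|T_\lambda u-u\|_{\mathcal H}^2=\|T_\lambda u\|_{\mathcal H}^2-\|u\|_{\mathcal H}^2+2a(v,T_\lambda u-u)\le C\lambda .$$

Inside the region where $\psi=1$, and for small $\lambda$, $T_\lambda$ is translation by $\lambda\mathbf a$. Each piece of $u$ in a suitable finite partition of unity therefore has $H^m$ differences of size $O(\lambda^{1/2})$ in $n$ independent directions. This proves the Besov bound.

To prove (7), let $R$ denote the bracket on its right side. Let $w_1$ be the Stein extension of $(w-\varphi)|_D$, cut off inside $B_0$. By interpolation,
$$\|w_1\|_m+\lambda^{1-m}\|w_1\|_1\le CR.$$
In the scalar case put $w_2=w_1$.

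In the divergence-free case, $\operatorname{div}(\varphi+w_1)$ vanishes on $D$ and equals $\operatorname{div}w_1$ elsewhere. Its $H^{m-1}$ norm is at most $CR$, and its $L^2$ norm is at most $C\lambda^{m-1}R$. It has mean zero on each component of $B_0\setminus\overline D$, because $w$ is globally divergence-free. Subtract its Bogovskiĭ field from $w_1$ to obtain $w_2$, which obeys the same bound as $w_1$.

In both cases, $\varphi+w_2\in\mathcal H$ equals $w$ on $D$. By (2), the left side of (7) is $|\langle LU+g_U,w_2\rangle|$. This is at most
$$C\|U-\mu_\lambda*U\|_m\|w_2\|_m+C\big(\|\mu_\lambda*U\|_{2m-1}+1\big)\|w_2\|_1 .$$
Since $2m-1>m+1/2$, (6) bounds this by $C\lambda^{1/2}R$. ∎

### 3.3 The energy of the error in each layer

Let $m+1\le s\le2m$ and $\|v\|_{\mathcal H}+\|v\|_s\le1$, and let $Y$ be graded. The function $e=U-Iv$ vanishes on $Y$ and equals the interpolation error on $D$.

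**Pressure.** Let $c_y$ be the coefficients of $Iv$. By (2), the functional
$$\varphi\mapsto\langle LIv+g_{Iv},\varphi\rangle-\sum_{y\in Y}c_y\cdot\varphi(y)$$
annihilates the elements of $\mathcal H$ supported in $B_0$. In the divergence-free case, de Rham's theorem shows that it is a gradient $\nabla p$ on $B_0$. In the scalar case it is zero, and we put $p=0$.

**Cut-offs.** Fix $K\ge2$, put $\theta=4^{-K}/10$, and assume $2\kappa\le\theta$. For $1\le j\le J$ and $t=t_j$, we use smooth functions with values in $[0,1]$ and derivatives bounded by $C_*t^{-|\alpha|}$:

- $\chi_j=1$ on $D_t$, and $\chi_j=0$ off $D_{(1-\theta)t}$;
- $\omega_j=1$ on $\{t/4\le\delta\le4t\}$, and $\omega_j=0$ off $\{t/8<\delta<8t\}$;
- $\zeta_j=1$ on $\{|\delta-t|\le4\theta t\}$, $\zeta_j=0$ off $\{|\delta-t|<2^{-K}t\}$, and $\|\zeta_j^2\|_{\mathrm{BMO}}\le C/K$.

The first two are mollified indicator functions. For the third, let $\ell=\log_2^+\big(t/(2|\delta-t|)\big)$. If $|\delta-t|\ge R$ throughout a ball of radius $R$, then $\ell$ oscillates there by at most $\log_23$. On any other ball of radius $R$, we have $\ell\ge\log_2^+(t/(6R))$, and by (D1) the excess is larger than $\beta$ only on a set of volume $C2^{-\beta}R^n$. Hence $\|\ell\|_{\mathrm{BMO}}\le C$. We obtain $\zeta_j$ by mollifying $\min\{1,(\ell/K-1)_+\}$ with a nonnegative kernel of radius $\theta t$.

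Put $\chi_0=1$ and
$$E_j=\|\chi_je\|_m,\qquad S_j=h^{s-m}+\rho_j^mt_j^{1/2-m}.$$
Applying Lemma 2(a) to each $\chi_ie$ gives
$$\|e\|_{L^2(D\setminus D_{t_j})}\le C\sum_{i<j}\rho_i^mE_i\qquad(1\le j\le J+1).\tag{8}$$

**Lemma 5 (Energy estimates).** *We have $\|e\|_{\mathcal H}\le C_*t_0^{1/2}$. For $1\le j\le J$ and $\chi\in\{\chi_j,\zeta_j\}$,*
$$\|\chi e\|_m^2\le C|\langle\nabla p,\chi^2e\rangle|+C_*(\kappa E_{j-1}+S_j)^2.\tag{9}$$

*Proof.* Let $0\le j\le J$, and let $\varphi\in H^m$ vanish on $Y$ and be supported in $D_{t_j/4}$. Call $w$ *remote* from $\varphi$ if $w=0$ on $B(x,\theta\delta(x)/4)$ for every $x\in\operatorname{supp}\varphi$.

Split $\operatorname{supp}\varphi$ at the levels $t_{j+1},\dots,t_J$, and apply Lemmas 2(a) and 3(a) to each part, with $\beta=m+1/2$ or $\beta=m$. The numbers $\rho_i^mt_i^{1/2-m}$ decrease with ratio $\Gamma^{\gamma m+1/2-m}\le1/2$. For remote $w$ we obtain
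$$|\langle Lw,\varphi\rangle|\le C_*S_j\min\{\|w\|_{B^{m+1/2}},\,t_0^{-1/2}\|w\|_m\}\,\|\varphi\|_m.\tag{10}$$

Lemma 2(a) and interpolation give $\|\varphi\|_{2m-s}\le Ch^{s-m}\|\varphi\|_m$. This controls the pairing of $\varphi$ with $Lv\in H^{s-2m}$, with $g_U$, and with $g_{Iv}$. The function $U-v$ is remote. Since $\langle Le+\nabla p,\varphi\rangle=\langle LU+g_{Iv},\varphi\rangle$, we conclude that
$$|\langle LU+g_U,\varphi\rangle|+|\langle Le+\nabla p,\varphi\rangle|\le C_*S_j\|\varphi\|_m.\tag{11}$$

Apply (7) with $w=e$, $\lambda=t_0$ and $\varphi=\tilde\chi e$, where the cut-off $\tilde\chi$ equals one on $D_{t_0}$ and vanishes off $D_{t_0/2}$. Lemma 2 and (11) give
$$\|e\|_{\mathcal H}^2=a(U,e)\le C_*(t_0^{1/2}+S_0)\|e\|_m .$$
As $S_0\le2t_0^{1/2}$, the first assertion follows. By Lemma 2(b), every cut-off piece of $e$ used below also has $H^m$ norm at most $C_*t_0^{1/2}$.

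For (9), write $t=t_j$, $\omega=\omega_j$ and $\varphi=\chi e$. Then
$$c\|\varphi\|_m^2\le\langle Le,\chi\varphi\rangle+\langle[L,\chi]e,\varphi\rangle .$$
By (11), the first term on the right is at most $|\langle\nabla p,\chi^2e\rangle|+C_*S_j\|\varphi\|_m$.

Write $(1-\omega)e=e^-+e^+$, with supports in $\{\delta\le t/4\}$ and $\{\delta\ge4t\}$ respectively. Let $\iota=1$ if $\chi=\chi_j$, and $\iota=0$ if $\chi=\zeta_j$. The commutator term equals
$$-\langle Le^-,\chi\varphi\rangle+\langle Le^+,(\iota-\chi)\varphi\rangle+\langle L((\chi-\iota)\omega e),(1-\omega)\varphi\rangle+\langle[L,\chi](\omega e),\omega\varphi\rangle .$$
The first three pairings are remote, so (10) bounds them by $C_*S_j\|\varphi\|_m$.

Since $\omega e=\omega\chi_{j-1}e$, Lemma 2 and interpolation give
$$\|\omega e\|_0\le C\rho_j^mE_{j-1},\qquad\|\omega e\|_{m-1}\le C_*\rho_jE_{j-1}.\tag{12}$$
Likewise $\|\omega\varphi\|_m+t^{-m}\|\omega\varphi\|_0\le C_*\|\varphi\|_m$. Lemma 3(b) and $\rho_j\le\kappa t$ bound the fourth pairing by $C_*\kappa E_{j-1}\|\varphi\|_m$. Young's inequality gives (9). ∎

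**Two reductions.** Suppose a graded set gives the error bound $O(h^{s_1})$ for smoothness $s_1\le2m$. Then it gives $O(h^s)$ for every $s\in[m,s_1]$. Indeed, extend $v$ with compact support, apply the assumed bound to $\mu_h*v$, and apply Lemma 2(a) to the interpolation error of $v-\mu_h*v$, whose native norm is at most $Ch^{s-m}\|v\|_s$. Also, only large budgets need to be considered, since $I$ is a contraction on $\mathcal H$.

### 3.4 The operator kernel interpolant

**Theorem 1 (Coefficient interpolation on graded inputs).** *For every $N$ there is a set $X_N\subset X$ of at most $N$ points such that, for every $q\in[\sigma,q_*]$ and every separable Hilbert space $\mathcal V$,*
$$\|g-I_Xg\|_{L^2(X;\mathcal V)}\le CN^{-q/r}\|g\|_{H^q(X;\mathcal V)}.$$
*The constant is independent of $N$, $g$ and $\mathcal V$.*

*Proof.* Expansion in an orthonormal basis reduces the claim to $\mathcal V=\mathbb R$. It suffices to treat $s=q_*$, which lies in $[m+1,2m]$. Take $\Lambda=4$ and $K=2$. Since $p=0$, (9) gives, for small $\kappa$,
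$$\rho_j^mE_j\le\tfrac12\rho_{j-1}^mE_{j-1}+C_*\rho_j^mS_j .$$
Sum over $j$, and use (8) and $E_0\le C_*t_0^{1/2}$. This gives
$$\|e\|_{L^2(D)}\lesssim h^s+\sum_{j=0}^J\rho_j^{2m}t_j^{1/2-m}.$$
The last sum is geometric with ratio $\Gamma^{2m(\gamma-\gamma_0)}$, where $\gamma_0=\frac12-\frac1{4m}>\frac13$.

If $n\le2$, choose $\gamma\in(\gamma_0,1/2)$. The last term dominates, and $t_J=t_*$, so the sum is $O(h^{2m})$.

If $n\ge3$, choose $\gamma\in(1/n,\gamma_0)$. The first term dominates, so the sum is $O(t_0^{m+1/2})=O(h^{q_*})$.

In both cases, the nodes (3) meet the budget with $h\asymp N^{-1/r}$. ∎

### 3.5 The divergence-free reconstruction

The pressure term in (9) is not small, and it couples all the layers. We show that it costs a fixed factor per layer, *independent of the ratio $\Lambda$ between successive spacings*. Taking $\Lambda$ large then makes the total loss harmless.

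**Theorem 2 (Divergence-free reconstruction on graded nodes).** *Let $\tau\le s<s_*$. For every $M$ there is a set $Y_M\subset\Omega$ of at most $M$ points such that*
$$\|v-I_Yv\|_{L^2(\Omega)}\le CM^{-s/d}\|v\|_{H^s(\Omega)}\qquad(v\in V^s).$$
*The constant is independent of $M$ and $v$.*

*Proof.* We may assume $m+1\le s<s_*\le2m$. Choose $\gamma\in(1-m/s,\,1/n)$, so that $\varepsilon:=m-s(1-\gamma)>0$. Fix $1\le j\le J$, and write
$$t=t_j,\qquad \rho=\rho_j,\qquad Z_j=\|\zeta_je\|_m,\qquad \bar p=\mu_\rho*p .$$

**Step 1: the local energy controls the pressure.** Let
$$\Sigma_1=D_{t/2},\qquad\Sigma_2=\{|\delta-t|\le2\theta t\},\qquad\Sigma_3=D_{(1+2\theta)t}.$$
Let $(\Sigma,\chi,\varrho)$ be one of the triples $(\Sigma_1,\chi_{j-1},\rho_{j-1})$, $(\Sigma_2,\zeta_j,\rho_{j-1})$ and $(\Sigma_3,\chi_j,\rho_j)$. We claim that every field $\varphi\in H^m$ supported within distance $\rho$ of $\Sigma$ satisfies
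$$|\langle\nabla p,\varphi\rangle|\le\big(C\|\chi e\|_m+C_*S_j\big)\big(\|\varphi\|_m+\varrho^{-m}\|\varphi\|_0\big).\tag{13}$$

Fix a smooth matrix field $\mathbf B$ supported in $B(0,1/(4n))$, with divergence-free columns and $\mathbf B(0)$ equal to the identity. For example, apply $-\Delta I+\nabla\nabla^\top$ to a cut-off of $-|x|^2/(2n-2)$. Put
$$b=\sum_{y\in Y}\mathbf B\big((\cdot-y)/\varrho\big)\varphi(y).\tag{14}$$
By (G2), the nonzero terms have disjoint supports, each containing exactly one node. The scaled Sobolev inequality gives
$$\|b\|_m^2\le C\varrho^{n-2m}\sum_y|\varphi(y)|^2\le C\big(\|\varphi\|_m^2+\varrho^{-2m}\|\varphi\|_0^2\big).$$

The field $\varphi'=\varphi-b$ vanishes on $Y$ and is supported within $2\rho\le\theta t$ of $\Sigma$. Since $b$ is divergence-free, $\langle\nabla p,\varphi\rangle=\langle\nabla p,\varphi'\rangle$. Moreover, $(1-\chi)e$ is remote from $\varphi'$. Now (10), (11) and the bound $|\langle L(\chi e),\varphi'\rangle|\le C\|\chi e\|_m\|\varphi'\|_m$ prove (13).

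Testing (13) with $\mu_\rho*f$, where $f\in L^2(\Sigma)$, gives
$$\begin{aligned}\rho^m\|\nabla\bar p\|_{L^2(\Sigma_1)}&\le C\Lambda^mE_{j-1}+C_*S_j,\\ \rho^m\|\nabla\bar p\|_{L^2(\Sigma_2\cup\Sigma_3)}&\le CE_j+C\Lambda^mZ_j+C_*S_j.\end{aligned}\tag{15}$$

**Step 2: replacing $p$ by $\bar p$.** Let $\chi\in\{\chi_j,\zeta_j\}$ and $g=\operatorname{div}(\chi^2e)=\nabla(\chi^2)\cdot e$. By Lemma 2,
$$\|g\|_m+\rho^{-m}\|g\|_0\le C_*t^{-1}E_{j-1}.$$

Let $\mathbf k=\nabla\Delta^{-1}(\mathrm{Dirac}-\mu_\rho)$. Since $\mu$ is radial with integral one, Newton's theorem shows that $\mathbf k$ is supported in $B(0,\rho)$, and $\|\mathbf k\|_{L^1}\le C\rho$. The fields $\mathbf k*g$ and $\chi^2e-\mu_\rho*(\chi^2e)$ have the same divergence. Hence (13), for the first triple, gives
$$|\langle\nabla p-\nabla\bar p,\chi^2e\rangle|=|\langle\nabla p,\mathbf k*g\rangle|\le C_*\kappa E_{j-1}(E_{j-1}+S_j).$$
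Thus (9) becomes
$$\|\chi e\|_m^2\le C\Big|\int\chi^2e\cdot\nabla\bar p\Big|+C_*(\kappa E_{j-1}^2+S_j^2).\tag{16}$$

**Step 3: the interface carries little energy.** Let $\mathbb Q=\nabla\Delta^{-1}\operatorname{div}$ be the orthogonal projection onto gradients in $L^2(\mathbb R^n)$. The commutator theorem of Coifman et al. (1976) gives $\|[\mathbb Q,f]\|_{L^2\to L^2}\le C\|f\|_{\mathrm{BMO}}$.

On $\{t/4<\delta<4t\}$, the field $\mathbb Q(\omega_je)$ is curl-free and divergence-free, hence harmonic. The mean value inequality on balls of radius $t/4$, together with (D1), gives $\|\zeta_j^2\mathbb Q(\omega_je)\|_0\le C2^{-K/2}\|\omega_je\|_0$. Consequently, by (12),
$$\|\mathbb Q(\zeta_j^2e)\|_0\le\|[\mathbb Q,\zeta_j^2](\omega_je)\|_0+\|\zeta_j^2\mathbb Q(\omega_je)\|_0\le\frac CK\rho^mE_{j-1}.$$

Let $P$ extend $\bar p$ from $\Sigma_1$ as in (D2). Then $\int\zeta_j^2e\cdot\nabla\bar p=\langle\mathbb Q(\zeta_j^2e),\nabla P\rangle$. By (15), (16) and Young's inequality,
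$$Z_j^2\le\Big(\frac{C\Lambda^m}K+C_*\kappa\Big)E_{j-1}^2+C_*S_j^2.\tag{17}$$

**Step 4: the outer layers control the inner region.** Put
$$\eta_j=\|e\|_{L^2(\partial D)}+\sum_{i<j}\rho_i^mE_i\qquad(1\le j\le J+1).$$
Now let $P$ extend $\bar p$ from $D_{(1-\theta)t}\subset\Sigma_2\cup\Sigma_3$. Since $\operatorname{div}e=0$,
$$\int\chi_j^2e\cdot\nabla\bar p=\int_{\partial D}P\,e\cdot\mathbf n-\int_{D\setminus D_t}(1-\chi_j^2)\,e\cdot\nabla P .$$
By the trace theorem and (8), the right side is at most $C\eta_j\|P\|_1$ in absolute value. Combining (D2), (15)–(17) and Young's inequality yields
$$E_j^2\le C\rho^{-2m}\eta_j^2+\Big(\frac{C\Lambda^{3m}}K+C_*\kappa\Big)E_{j-1}^2+C_*S_j^2 .$$

Given $\Lambda$, choose $K$ large and then $\kappa$ small, so that the bracket is at most $\Lambda^{-2m}$. Since $\rho_{j-1}^mE_{j-1}\le\eta_j$, we obtain
$$\eta_{j+1}\le C_0\eta_j+C_*\rho_j^mS_j,\tag{18}$$
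where $C_0\ge2$ does not depend on $\Lambda$.

**Step 5: summation.** Fix $\Lambda$ so large that $\Lambda^m\ge2C_0$ and $\Gamma^\varepsilon\ge C_0$. Lemmas 2(a) and 5 give $\eta_1\le C_*t_0^m$. Since $\gamma<1/2$, we have $\rho_j^2\le t_0t_j$, and so
$$\rho_j^mS_j\le\Lambda^{-m(J-j)}h^s+t_0^m .$$
Iterate (18), and use (8) and $C_0^J\le\Gamma^{\varepsilon J}\le t_0^{-\varepsilon}$. This gives
$$\|e\|_{L^2(D)}\le C\eta_{J+1}\lesssim h^s+C_0^Jt_0^m\le h^s+t_0^{s(1-\gamma)}\lesssim h^s .$$
The nodes (3) meet the budget with $h\asymp M^{-1/d}$. ∎

### 3.6 The operator error

**Theorem 3 (Operator error in $L^2(X;L^2(\Omega))$).** *Let $\tau\le s<s_*$ and $\sigma\le q\le q_*$. With the nodes of Theorems 1 and 2,*
$$\|\widehat{\mathcal G}_{N,M}-\mathcal G\|_{L^2(X;L^2(\Omega))}\le CM^{-s/d}\|\mathcal G\|_{L^2(X;V^s)}+CN^{-q/r}\|\mathcal G\|_{H^q(X;V^\tau)},\tag{19}$$
*where $C$ is independent of $M$, $N$ and $\mathcal G$. The last norm may be replaced by $\sqrt{\lambda_{\max}(\mathbf T)}\,\|c^\dagger\|_{H^q(X)}$.*

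*Conversely, every method that uses only the values of $\mathcal G$ on a set $X_N\times Y_M$ has worst-case error at least $c(M^{-s/d}+N^{-q/r})$ on the unit ball of $L^2(X;V^s)\cap H^q(X;V^\tau)$.*

*Proof.* Write
$$\mathcal G-\widehat{\mathcal G}_{N,M}=(\mathcal G-I_Y\mathcal G)+(I_Y\mathcal G-I_XI_Y\mathcal G).$$
Theorem 2 bounds the first term. Theorem 1, with $\mathcal V=L^2(\Omega;\mathbb R^d)$, bounds the second by $CN^{-q/r}\|I_Y\mathcal G\|_{H^q(X;L^2(\Omega))}$.

The map $I_Y:V^\tau\to L^2(\Omega)$ is bounded independently of the nodes, because it is a contraction on $\mathcal H$. This gives (19). The map from coefficients to $L^2(\Omega)$ has norm $\sqrt{\lambda_{\max}(\mathbf T)}$, which gives the variant.

For the converse, divide a cube compactly contained in $\Omega$ into between $2M$ and $CM$ equal subcubes. Place a scaled divergence-free bump in $M$ subcubes whose interiors contain no node. The sum $w$ satisfies $\|w\|_0\asymp1$ and $\|w\|_s\le CM^{s/d}$. The two constant operators $\pm cM^{-s/d}w$ have the same data, so one of them incurs an error of order $M^{-s/d}$. Scalar bumps in $X$, multiplied by a constant velocity, give $N^{-q/r}$ in the same way. ∎

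### 3.7 Lower bounds for all node sets

Fix any integer $l$. Given the nodes, let $\mathcal E$ be the worst PPKM error in $L^2(X;L^2(\Omega))$ over smooth $V^\tau$-valued operators with $\|\mathcal G\|_{C^l(\overline X\times\overline\Omega)}\le1$.

**Theorem 4 (Limits of the method).** *The following hold for all sets of $N\ge1$ training inputs and $M\ge1$ spatial nodes.*

*(a) $\mathcal E\ge cN^{-2\sigma/r}$. If $r\ge2$, $X$ is a ball and $\Psi$ is the identity, then also $\mathcal E\ge cN^{-(\sigma+1/2)/(r-1)}$.*

*(b) If $\Omega$ is a ball, then $\mathcal E\ge cM^{-(\tau+1/2)/(d-1)}$. If in addition $Y_M$ is quasi-uniform, then $\mathcal E\ge cM^{-(\tau+1/2)/d}$, with $c$ depending on the mesh ratio.*

*Proof.* Take $\mathcal G$ to be the product of a function $v$ of one variable and a constant in the other. Pair the error with that constant in $L^2$. In the notation of Section 2.3, it then suffices to bound
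$$\eta=\|v-\alpha Iv\|_{L^2(D)}$$
from below. The scalar $\alpha$ comes from interpolating the constant, so $|\alpha|\le C$.

**Step 1: from energy to $L^2$.** We will use smooth $v\in\mathcal H$ with $|v|\ge c$ on $\overline D$. Put $z=U-\alpha Iv$. Then
$$\|z\|_{\mathcal H}^2=a(U,z)-\alpha(1-\alpha)\|Iv\|_{\mathcal H}^2 .$$
Taking $\varphi=0$ and $\lambda^m=\eta/\|z\|_m$ in (7) gives $|a(U,z)|\le C\eta^{1/(2m)}\|z\|_m^{1-1/(2m)}$.

At a node, $z=(1-\alpha)v$. The Gagliardo–Nirenberg inequality and $2m-n>1$ therefore give
$$|1-\alpha|\le C\eta^{1-n/(2m)}\|z\|_m^{n/(2m)}\le C\eta^{1/(2m)}\|z\|_m^{1-1/(2m)}.$$
Together with the orthogonality of $Iv$ to functions vanishing on $Y$, this shows
$$\eta\ge c\|z\|_{\mathcal H}^{2m+1},\qquad a(z,\varphi)=a(U,\varphi)\quad(\varphi\in\mathcal H,\ \varphi|_Y=0).\tag{20}$$

**Step 2: the interior bound.** In the scalar case, choose $0\le f\in C_c^\infty(D)$ equal to one on a cube, and let $v=\int k(\cdot,x)f(x)\,dx>0$. Then $Lv=f$ and $U=v$.

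Let $\varphi$ be a sum of nonnegative bumps of height one in $N$ empty subcubes, as in the proof of Theorem 3. The kernel bound for $L$ gives $\|L\varphi\|_{L^2(\mathbb R^n\setminus D)}\le C$. By (20),
$$c\le\langle f,\varphi\rangle=\langle z,L\varphi\rangle\le CN^{2m/n}\eta+C\eta^{1/(2m+1)}.$$
This proves the first bound in (a).

**Step 3: the boundary bound.** After rescaling, let $D$ be the unit ball. Let $v$ equal $\exp(x_1)$ on $D$ in the scalar case, and $\exp(x_1)\mathbf e_2$ in the divergence-free case. For $0<\lambda\le1/4$, put
$$w=U-\exp(-\lambda)\,U(\cdot+\lambda\mathbf e_1).$$
Then $w=0$ on $D_\lambda$. Translations are isometries of $\mathcal H$, so
$$a(U,w)\ge(1-\exp(-\lambda))\|U\|_{\mathcal H}^2\ge c\lambda .$$
Lemma 4 and the bound $\|U-U(\cdot+\lambda\mathbf e_1)\|_{\dot H^{-1}}\le\lambda\|U\|_0$ give $\|w\|_{\mathcal H}\le C\lambda^{1/2}$.

We now modify $w$ so that it vanishes at the $M_\lambda$ nodes outside $D_\lambda$. In the divergence-free case put $m'=m+1$, and write $w=\operatorname{curl}\mathbf A$ with $\|\mathbf A\|_{m'}\le C\|w\|_{\mathcal H}$. On the ball $D_\lambda$, the potential $\mathbf A$ is constant if $n=2$, and a gradient if $n=3$. Subtract that constant, or the gradient of an extension. We may then assume
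$$\mathbf A=0\text{ on }D_\lambda,\qquad|\mathbf A|_{m',B(0,2)}^2\le C\lambda .$$
In the scalar case put $\mathbf A=w$ and $m'=m$, and read $\operatorname{curl}$ as the identity.

Let $Y'$ be a maximal $\lambda$-separated subset of $Y\setminus D_\lambda$. Let $\psi$ be a cut-off at scale $\lambda$ that equals one near $Y\setminus D_\lambda$ and is supported in the balls $B(y,3\lambda)$, $y\in Y'$. With $w'=\operatorname{curl}(\psi\mathbf A)$, the function $w-w'\in\mathcal H$ vanishes on $Y$. Each $B(y,4\lambda)$ contains a ball of radius $\lambda$ on which $\mathbf A=0$. Thus (4), (5) and interpolation give
$$\|w'\|_m^2+\lambda^{-2m}\|w'\|_0^2\le C\sum_{y\in Y'}|\mathbf A|_{m',B(y,4\lambda)}^2 .$$

Under a uniformly random rotation of $Y$, a given point lies in a given ball $B(y,4\lambda)$ with probability at most $C\lambda^{n-1}$. Some rotation therefore makes the last sum at most $CM_\lambda\lambda^n$. The kernel is rotation covariant, so we may rotate $v$ instead of $Y$. By (7) with $\varphi=0$,
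$$|a(U,w')|\le C\lambda\,(M_\lambda\lambda^{n-1})^{1/2}.$$

Suppose $M_\lambda\lambda^{n-1}$ is below a small constant. Then $a(U,w-w')\ge c\lambda$ and $\|w-w'\|_{\mathcal H}\le C\lambda^{1/2}$. By (20), $\|z\|_{\mathcal H}\ge c\lambda^{1/2}$, and hence
$$\eta\ge c\lambda^{m+1/2}.$$

For arbitrary nodes, we may take $\lambda=c(\#Y)^{-1/(n-1)}$. For $M$ quasi-uniform nodes, $M_\lambda\le CM^{(n-1)/n}$ whenever $\lambda\le M^{-1/n}$, so we may take $\lambda=cM^{-1/n}$. ∎

**Remark 1 (Quasi-uniform nodes).** Theorem 3 of Sharma et al. (2026), the source of the first term of (1), asserts spatial order $\nu+d/2=\tau+1$ on quasi-uniform nodes. Step 3 with $\alpha=1$ shows that on a ball the order is at most $\tau+1/2$. The discrepancy arises because the two derivatives in $\Phi$ lower the native order by one.

**Remark 2 (Planar flows).** For $d=2$, the threshold $s_*=2\tau$ in Theorem 2 cannot be raised for nodes that are $\varrho$-separated in a fixed interior disk, with $\varrho\asymp M^{-1/2}$. To see this, take a smooth divergence-free $f\ne0$ compactly supported in that disk. Put $v=\Phi*f$ and $e=v-Iv$, and form $b$ from $f$ as in (14). The bumps have mean zero, so $a(e,f-b)=\|f\|_0^2+O(\varrho)$, while $\|f-b\|_{\mathcal H}\le C\varrho^{-\tau}$. For large $M$ it follows that
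$$c\varrho^{2\tau}\le\|e\|_{\mathcal H}^2=\langle f,e\rangle\le C\|e\|_{L^2(\Omega)}.$$

## 4 Results for the $C^4$ Matérn kernel

Sharma et al. (2026) use $\nu=5/2$. The table lists the resulting exponents of $1/M$ and $1/N$ for sufficiently smooth operators.

| Term | Stated in (1) | Attained on graded nodes (Theorem 3) | Upper limit for all nodes on balls (Theorem 4) |
|---|---|---|---|
| $M$, $d=2$ | $7/4$ | any exponent below $5/2$ | $3$ |
| $M$, $d=3$ | $4/3$ | any exponent below $3/2$ | $7/4$ |
| $N$, $r=1$ | $3$ | $6$ | $6$ |
| $N$, $r=2$ | $7/4$ | $7/2$ | $7/2$ |
| $N$, $r\ge3$ | $\frac{r+5}{2r}$ | $\frac{r+6}{2r-2}$ | $\frac{r+6}{2r-2}$ |

On quasi-uniform nodes, the native-space estimate gives spatial exponents $5/4$ for $d=2$ and $1$ for $d=3$. Theorem 4 limits such nodes to $3/2$ and $7/6$.

## 5 Discussion

For a fixed kernel, node placement changes the convergence order of the PPKM. Graded nodes give minimax rates over a much larger smoothness range than quasi-uniform ones, without a smoother kernel and without giving up exact incompressibility.

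The exponent in $N$ is exact for every input domain when $r\le2$, and for balls with the identity chart when $r\ge3$. The best exponent in $M$ over all node sets remains open. On a ball it lies between $\tau/(d-1)$ and $(\tau+1/2)/(d-1)$. Our proof loses the half order through the boundary flux in $\eta_1$.

The results concern exact data, designed nodes, a smooth input chart and a fixed shape parameter. They do not cover ridge regularization, or the periodic and multiscale kernels. The approximate Fekete points of Sharma et al. (2026) also concentrate near the boundary, but we do not know whether they satisfy (G1) and (G2).
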